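# AN ELEMENTARY PROOF OF THE ORACLE INEQUALITY FOR RANDOM EFFECTS DENSITIES IN A LINEAR MIXED-EFFECTS MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear mixed-effects model $Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j}$, with a known ordinary smooth noise density and square integrable random effects densities. Comte and Samson obtained an oracle inequality for deconvolution estimators of these densities with a penalized choice of the cutoff. We give a short and self-contained proof of it, which uses neither Talagrand's inequality nor any other concentration theorem. The estimation error is written as a martingale, and a deterministic inequality from online learning reduces its norm to a scalar sum. The proof treats both random effects at once and applies to every penalty constant $\kappa>1$. We also show that the inequality is false for $0<\kappa<1$.

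**Keywords.** Linear mixed-effects model, Deconvolution, Oracle inequality, Martingale

**MSC 2020 subject classification** 62G07, 60G42

## 1. Introduction

Mixed-effects models describe repeated measurements through coefficients which vary randomly between individuals. With a random intercept and a random slope, the measurement on individual $k$ at time $t_j$ is

$$Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j},\qquad k=1,\dots,N,\quad j=1,\dots,J. \tag{1}$$

We work under the hypotheses of Comte and Samson [2012]:

- [A1] the times $t_1<\dots<t_J$ are fixed and known, and $J$ is even,
- [A2] the $\varepsilon_{k,j}$ are i.i.d., with a density $f_\varepsilon$ whose Fourier transform has no zero,
- [A3] the pairs $(\alpha_k,\beta_k)$ are i.i.d., with marginal densities $f_\alpha$ and $f_\beta$,
- [A4] the family of random effects and the family of errors are independent,
- [A5] $f_\varepsilon$ is known.

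Comte and Samson estimate $f_\alpha$ and $f_\beta$ by Fourier inversion, with a cutoff chosen by penalization. Their Theorem 1 is an oracle inequality for ordinary smooth noise. Its proof introduces a contrast and splits the associated empirical process in two. One part is controlled through the sinus cardinal basis and the inequality of Talagrand [1996]. For the other, the reader is referred to a conditional version of the arguments of Comte et al. [2006, 2008].

Talagrand's inequality remains the usual tool for such results, see for instance Lacour and Massart [2016] or Scricciolo [2026]. Dion [2014] studies other estimators in the mixed-effects setting. Duval and Kappus [2018] give a self-contained analysis of adaptive deconvolution based on Hoeffding's inequality, but they use a different selection rule and lose a logarithmic factor. We know of no earlier elementary proof of the theorem of Comte and Samson.

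In this paper, we give one, for the same estimators, penalties and collections of cutoffs. We reveal the random effects and the errors one at a time, which makes the estimation error a martingale. The main observation is that, because $|e^{iux}|=1$, the squared norms of its increments add up *on every sample path* to at most the variance term of the penalty, plus a term of smaller order. A deterministic inequality then leaves only a scalar martingale, for which $e^x\le1+x+x^2$ on $[-1,1]$ is enough. No contrast, basis expansion or empirical process theory is needed, and the random effects and the noise are handled by one computation.

Several ingredients are borrowed, and all are proved below. The deterministic inequality is the regret bound for gradient descent of Zinkevich [2003]. Its use to reduce vector martingales to scalar ones is taken from Rakhlin and Sridharan [2017], and the scalar step is the classical argument of Freedman [1975]. For general inequalities on Hilbert-valued martingales, see Pinelis [1994] and Janz [2026]. The pathwise comparison of nested estimators is in the spirit of Birgé [2001] and of Lemma 2.1 in Comte and Johannes [2012]. The separation of effects from noise, and the Cauchy–Schwarz bound on variances, appear in Appendices B.2 and A of Comte and Samson [2012]. Our contribution is the pathwise observation above and the resulting proof.

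Section 2 recalls the estimators. Section 3 states a deviation bound, the oracle inequality, and its failure for small penalties. Section 4 concludes, and the Appendix contains the proofs.

## 2. Definition of the estimators

### 2.1. Model and notations.

We write $f^*(u)=\int e^{iux}f(x)dx$ for the Fourier transform, $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$, and $x_+=\max(x,0)$. Let

$$d\mu=\frac{du}{2\pi},\qquad I_m=[-\pi m,\pi m],\qquad \Delta_j=t_{2j}-t_{2j-1}.$$

Thus $\mu(I_m)=m$, and Parseval's formula reads $\|f\|^2=\int|f^*|^2d\mu$.

Fix $\omega\in\{\alpha,\beta\}$ and put $f=f_\omega$. The other random effect is eliminated as follows.

- For $\omega=\beta$, let $L=J/2$ and $Z_{k,j}=(Y_{k,2j}-Y_{k,2j-1})/\Delta_j$, $j=1,\dots,L$.
- For $\omega=\alpha$, let $L=1$ and $Z_{k,1}=(t_2Y_{k,1}-t_1Y_{k,2})/\Delta_1$. Here $t_1t_2\ne0$, as in the original definition of the estimator.

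In both cases,

$$Z_{k,j}=\omega_k+\eta_{k,j},\qquad \eta_{k,j}=r_{2j-1}\varepsilon_{k,2j-1}+r_{2j}\varepsilon_{k,2j},$$

where $(r_{2j-1},r_{2j})$ equals $(-1,1)/\Delta_j$ for $\beta$ and $(t_2,-t_1)/\Delta_1$ for $\alpha$. The $\eta_{k,j}$ involve disjoint pairs of errors, so all the variables $\omega_k$ and $\eta_{k,j}$ are mutually independent. The characteristic function of $\eta_{k,j}$ is

$$g_j(u)=f_\varepsilon^*(r_{2j-1}u)\,f_\varepsilon^*(r_{2j}u).$$

We fix $R\geq1$ such that $1/R\le|r_j|\le R$ for $j=1,\dots,2L$.

### 2.2. Estimators of $f_\alpha$ and $f_\beta$.

Estimators (7) and (10) of Comte and Samson [2012] can both be written

$$\hat f_m(x)=\int_{I_m}e^{-iux}\hat\varphi(u)\,d\mu(u),\qquad \hat\varphi(u)=\frac1{NL}\sum_{k=1}^N\sum_{j=1}^L\frac{e^{iuZ_{k,j}}}{g_j(u)}. \tag{2}$$

Define $f_m$ by $f_m^*=f^*\mathbf 1_{I_m}$. Their penalties (15) and (16) are

$$\mathrm{pen}(m)=\kappa V(m),\qquad V(m)=\frac mN+\frac1{NL^2}\sum_{j=1}^L\int_{I_m}\frac{d\mu}{|g_j|^2}, \tag{3}$$

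and their cutoff is

$$\hat m\in\arg\min_{m\in\mathcal M_N}\big\{-\|\hat f_m\|^2+\mathrm{pen}(m)\big\},\qquad \mathcal M_N=\{m\in\{1,\dots,N\}:\mathrm{pen}(m)\le1\}. \tag{4}$$

It is understood that $\mathcal M_N$ is not empty, so that $\hat m$ is defined.

## 3. Risk bounds and cutoff selection

The noise is called ordinary smooth if, for some $\delta$ and some $c_\varepsilon,C_\varepsilon>0$,

$$c_\varepsilon(1+x^2)^\delta\le 1/|f_\varepsilon^*(x)|^2\le C_\varepsilon(1+x^2)^\delta,\qquad x\in\mathbb R. \tag{5}$$

Since $f_\varepsilon^*$ tends to zero at infinity, this forces $\delta>0$. We set $\gamma=\min(\delta,1/4)$.

### 3.1. Deviation bound for a fixed cutoff.

**Proposition 1.** *Assume [A1]–[A5], (5) and $f\in\mathbb L^2(\mathbb R)$. There is a constant $A\ge2$, depending only on $\delta,c_\varepsilon,C_\varepsilon,R$ and $\|f\|$, such that for $1\le m\le N$,*

$$\mathbb E\exp\left(\frac{\|\hat f_m-f_m\|-\sqrt{V(m)}}{s_m}\right)\le e^3,\qquad\text{where } s_m=Am^{-\gamma}\sqrt{V(m)}. \tag{6}$$

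The stochastic error thus exceeds $\sqrt{V(m)}$ only by a relative amount of order $m^{-\gamma}$. This decay allows us to sum over all cutoffs with no logarithmic loss.

### 3.2. Cutoff selection.

**Theorem 1.** *Consider Model (1) under [A1]–[A5] and (5). Let $\omega=\beta$, or $\omega=\alpha$ with $t_1t_2\neq0$, and assume that $f=f_\omega$ is square integrable. For every $\kappa>1$, the estimator defined by (2)–(4) satisfies*

$$\mathbb E\|\hat f_{\hat m}-f\|^2\le C\inf_{m\in\mathcal M_N}\big(\|f-f_m\|^2+\mathrm{pen}(m)\big)+\frac{C'}N, \tag{7}$$

*where $C=3(1-\kappa^{-1/4})^{-2}$. If $\kappa>9$, we also have*

$$\mathbb E\|\hat f_{\hat m}-f\|^2\le \inf_{m\in\mathcal M_N}\big(3\|f-f_m\|^2+4\,\mathrm{pen}(m)\big)+\frac{C'}N. \tag{8}$$

*In both bounds, $C'$ depends only on $\kappa,\delta,c_\varepsilon,C_\varepsilon,R$ and $\|f\|$.*

Inequality (7) is Theorem 1 of Comte and Samson [2012], and (8) has the numerical constants reached at the end of their proof. For given $R$, the constants depend neither on $N$ nor on $J$.

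The original statement leaves $\kappa$ unspecified, and its proof takes the penalty large enough. The next result, which is not used for Theorem 1, shows that a lower bound on $\kappa$ is necessary and that the threshold $1$ cannot be lowered.

**Proposition 2.** *Keep the assumptions of Theorem 1, but let $0<\kappa<1$. Let $N\to\infty$, with the times and the distributions fixed. Then the infimum in (7) tends to zero, whereas $\liminf_N\mathbb E\|\hat f_{\hat m}-f\|^2>0$.*

This is an instance of the minimal penalty phenomenon of Birgé and Massart [2007], see also Lerasle [2012] and Lacour and Massart [2016]. We do not study the boundary value $\kappa=1$.

## 4. Conclusion

For known ordinary smooth noise, the oracle inequality follows from two short deterministic lemmas and one scalar exponential moment. The martingale decomposition also explains the form of the penalty: the term $m/N$ comes from revealing the random effects, and the integral term from revealing the noise. Super smooth or unknown noise lies outside the theorem considered here.

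## Appendix A. Proofs

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants depending only on $\delta,c_\varepsilon,C_\varepsilon,R$ and $\|f\|$.

### A.1. Proof of Proposition 1.

Fix $m\le N$ and write $V=V(m)$. We regard the complex-valued functions of $\mathbb L^2(I_m,\mu)$ as a real Hilbert space, with scalar product $\langle h,h'\rangle=\mathrm{Re}\int_{I_m}\bar hh'\,d\mu$ and norm $\|\cdot\|_m$.

*Decomposition.* By (2),

$$\hat\varphi(u)-f^*(u)=\sum_k\frac1N\big(e^{iu\omega_k}-f^*(u)\big)+\sum_{k,j}\frac{e^{iu\omega_k}}{NL\,g_j(u)}\big(e^{iu\eta_{k,j}}-g_j(u)\big).$$

List the independent variables $\omega_k,\eta_{k,j}$ as $U_1,\dots,U_n$, with all the $\omega_k$ first, and let $\varphi_\ell$ be the characteristic function of $U_\ell$. The identity becomes

$$\hat\varphi-f^*=\sum_{\ell=1}^nd_\ell,\qquad d_\ell(u)=a_\ell(u)\big(e^{iuU_\ell}-\varphi_\ell(u)\big). \tag{9}$$

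Here $a_\ell$ depends only on $U_1,\dots,U_{\ell-1}$, and its modulus, $1/N$ or $1/(NL|g_j|)$, is not random. Each modulus is repeated for the $N$ individuals, so (3) gives

$$\sum_\ell\|a_\ell\|_m^2=V,\qquad \|a_\ell\|_m^2\le V/N. \tag{10}$$

The only other quantities we need are the deterministic numbers

$$v_\ell=\sup_{I_m}|a_\ell|^2\int_{I_{2m}}|\varphi_\ell|\,d\mu.$$

Condition (5) yields $1/|g_j(u)|\asymp(1+u^2)^\delta$, hence

$$V\asymp\frac mN\Big(1+\frac{m^{4\delta}}L\Big)\asymp m\sum_\ell\sup_{I_m}|a_\ell|^2. \tag{11}$$

Moreover $\int_{I_{2m}}|\varphi_\ell|d\mu\lesssim m^{1-2\gamma}$. Indeed, $\int_{I_{2m}}|f^*|d\mu\le\sqrt{2m}\|f\|$ by the Cauchy–Schwarz inequality, and $|g_j(u)|\lesssim|u|^{-2\gamma}$. We can therefore choose $A\ge2$, with the stated dependence, such that

$$\sum_\ell v_\ell\le A^2m^{-2\gamma}V=s_m^2. \tag{12}$$

*Bounds on the increments.* We have $|e^{iuU_\ell}-\varphi_\ell(u)|^2\le1+3|\varphi_\ell(u)|\le4$. By (10), (12) and $m\le N$, it follows that on every sample path

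$$\|d_\ell\|_m\le2\sqrt{V/N}\le s_m,\qquad \sum_\ell\|d_\ell\|_m^2\le V+3s_m^2\le H^2, \tag{13}$$

where $H=\sqrt V+2s_m$.

Let $\mathbb E_\ell$ denote integration with respect to $U_\ell$ alone. Let $h$ depend only on $U_1,\dots,U_{\ell-1}$, with $\|h\|_m\le1$, and put $\psi=\bar ha_\ell$. Then $\langle h,d_\ell\rangle$ is the real part of $\int_{I_m}\psi(u)e^{iuU_\ell}d\mu(u)$, centered under $\mathbb E_\ell$. Thus $\mathbb E_\ell\langle h,d_\ell\rangle=0$ and

$$
\begin{aligned}
\mathbb E_\ell\langle h,d_\ell\rangle^2&\le\mathbb E_\ell\Big|\int_{I_m}\psi(u)e^{iuU_\ell}d\mu(u)\Big|^2
=\iint_{I_m^2}\psi(u)\overline{\psi(z)}\,\varphi_\ell(u-z)\,d\mu(u)d\mu(z)\\
&\le\|\psi\|_m^2\int_{I_{2m}}|\varphi_\ell|\,d\mu\le v_\ell,
\end{aligned}\tag{14}
$$

where we used $2|\psi(u)\psi(z)|\le|\psi(u)|^2+|\psi(z)|^2$.

*Reduction to a scalar sum.* We use the following deterministic fact, proved below.

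**Lemma 1** (Zinkevich [2003]). *Let $d_1,\dots,d_n$ be vectors of a real Hilbert space with $\sum_\ell\|d_\ell\|^2\le H^2$, $H>0$. Let $\Pi$ be the projection onto the closed unit ball, and set $h_1=0$, $h_{\ell+1}=\Pi(h_\ell+d_\ell/H)$. Then*

$$\Big\|\sum_\ell d_\ell\Big\|\le H+\sum_\ell\langle h_\ell,d_\ell\rangle.$$

Apply it to (9), and put $\xi_\ell=\langle h_\ell,d_\ell\rangle/s_m$. By Parseval's formula,

$$\frac{\|\hat f_m-f_m\|-\sqrt V}{s_m}\le2+\sum_\ell\xi_\ell.$$

Since $H$ is deterministic, $h_\ell$ depends only on $U_1,\dots,U_{\ell-1}$, so (14) applies to it. Also $|\xi_\ell|\le1$ by (13). From $e^x\le1+x+x^2$ on $[-1,1]$, we get

$$\mathbb E_\ell e^{\xi_\ell}\le1+v_\ell/s_m^2\le e^{v_\ell/s_m^2}.$$

Integrating successively over $U_n,\dots,U_1$ and using (12) gives $\mathbb E\exp(\sum_\ell\xi_\ell)\le e$. This proves (6). □

**Proof of Lemma 1.** Let $\|h\|\le1$. Projecting onto the ball does not increase the distance to $h$, so

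$$\|h_{\ell+1}-h\|^2\le\|h_\ell-h\|^2+\frac2H\langle h_\ell-h,d_\ell\rangle+\frac{\|d_\ell\|^2}{H^2}.$$

Summing over $\ell$ yields $0\le2+\frac2H\sum_\ell\langle h_\ell-h,d_\ell\rangle$. Now choose $h$ such that $\langle h,\sum_\ell d_\ell\rangle=\|\sum_\ell d_\ell\|$. □

### A.2. Proof of Theorem 1.

Fix $q$ with $\kappa^{-1/2}<q<1$, and set

$$b_m=\|f-f_m\|,\quad X_m=\|\hat f_m-f_m\|,\quad \rho_m=\sqrt{\mathrm{pen}(m)},\quad T=\max_{m\in\mathcal M_N}(X_m-q\rho_m)_+.$$

The selection rule enters only through the next lemma, proved below.

**Lemma 2.** *For every $m\in\mathcal M_N$, on every sample path,*

$$\|\hat f_{\hat m}-f\|\le\max\Big\{b_m+(1+q)\rho_m+T,\ \frac{b_m+q\rho_m+T}{1-q}\Big\}.$$

To bound $T$, let $c=(q\sqrt\kappa-1)/A>0$, so that

$$\frac{X_m-q\rho_m}{s_m}=\frac{X_m-\sqrt{V(m)}}{s_m}-cm^\gamma.$$

As $(x_+)^2\le e^x$ for all real $x$, Proposition 1 and (11) give

$$\mathbb ET^2\le e^3\sum_{m=1}^Ns_m^2\,e^{-cm^\gamma}\lesssim\frac1N\sum_{m\ge1}m^{4\delta+1}e^{-cm^\gamma}, \tag{15}$$

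and the last series converges.

Since $1+q\le1/(1-q)$, Lemma 2 implies

$$\|\hat f_{\hat m}-f\|^2\le3(1-q)^{-2}\,(b_m^2+\rho_m^2+T^2).$$

Taking $q=\kappa^{-1/4}$ and using (15) proves (7).

If $\kappa>9$, we may take $q=1/3$. The two terms of Lemma 2 are then $b_m+\frac43\rho_m+T$ and $\frac32b_m+\frac12\rho_m+\frac32T$. By the Cauchy–Schwarz inequality, the square of each is at most $3b_m^2+4\rho_m^2+12T^2$, because $\frac13+\frac49+\frac1{12}\le1$ and $\frac34+\frac1{16}+\frac3{16}=1$. With (15), this proves (8). □

**Proof of Lemma 2.** Definition (4) gives

$$\|\hat f_m\|^2-\|\hat f_{\hat m}\|^2\le\rho_m^2-\rho_{\hat m}^2. \tag{16}$$

The Fourier transforms of the estimators are restrictions of the same function $\hat\varphi$ to nested intervals. Hence the left-hand side equals $\|\hat f_m-\hat f_{\hat m}\|^2$ if $\hat m\le m$, and $-\|\hat f_m-\hat f_{\hat m}\|^2$ otherwise.

If $\hat m\le m$, then (16) gives $\|\hat f_{\hat m}-\hat f_m\|\le\rho_m$, and so

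$$\|\hat f_{\hat m}-f\|\le\rho_m+X_m+b_m\le b_m+(1+q)\rho_m+T.$$

If $\hat m>m$, put $y=X_{\hat m}+b_m$. As $b_{\hat m}\le b_m$, we have $\|\hat f_{\hat m}-f\|\le y$. Writing $\hat\varphi=(\hat\varphi-f^*)+f^*$ on $I_{\hat m}\setminus I_m$ shows that also $\|\hat f_{\hat m}-\hat f_m\|\le y$. Then (16) gives $\rho_{\hat m}\le\rho_m+y$, and therefore

$$y\le b_m+T+q\rho_{\hat m}\le b_m+T+q\rho_m+qy.$$

Solving for $y$ gives the second term of the maximum. □

### A.3. Proof of Proposition 2.

Let $M=\max\mathcal M_N$. Since $L$ is fixed, (11) shows that $V(m)$ is of order $m^{4\delta+1}/N$. Each fixed $m$ therefore belongs to $\mathcal M_N$ for large $N$, with $\mathrm{pen}(m)\to0$. Thus $M\to\infty$, and the infimum in (7) tends to zero because $\|f-f_m\|\to0$ as $m\to\infty$.

Also $V(N)\to\infty$. For large $N$ we then have $M<N$, so $\kappa V(M+1)>1$. By (11), $V(M)\ge c_0$ for some $c_0>0$ independent of $N$.

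Use (9) with $m=M$. The $d_\ell$ are martingale differences, and

$$\mathbb E\|d_\ell\|_M^2=\int_{I_M}|a_\ell|^2(1-|\varphi_\ell|^2)\,d\mu\ge\|a_\ell\|_M^2-v_\ell.$$

By (4), $\|\hat f_{\hat m}\|^2\ge\|\hat f_M\|^2-\kappa V(M)$. Taking expectations and using (10) and (12),

$$\mathbb E\|\hat f_{\hat m}\|^2\ge\|f_M\|^2+\big(1-\kappa-A^2M^{-2\gamma}\big)V(M).$$

Hence $\liminf_N\mathbb E\|\hat f_{\hat m}\|^2\ge\|f\|^2+(1-\kappa)c_0$. The result follows from

$$\big(\mathbb E\|\hat f_{\hat m}-f\|^2\big)^{1/2}\ge\big(\mathbb E\|\hat f_{\hat m}\|^2\big)^{1/2}-\|f\|.\qquad\square$$

## References

L. Birgé. An alternative point of view on Lepski's method. *IMS Lecture Notes Monogr. Ser.*, 36:113–133, 2001.

L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields*, 138:33–73, 2007.

F. Comte and J. Johannes. Adaptive functional linear regression. *Ann. Statist.*, 40(6):2765–2797, 2012.

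F. Comte and A. Samson. Nonparametric estimation of random effects densities in linear mixed-effects model. Preprint, MAP5, version of January 5, 2012.

F. Comte, Y. Rozenholc, and M.-L. Taupin. Penalized contrast estimator for adaptive density deconvolution. *Can. J. Stat.*, 34(3):431–452, 2006.

F. Comte, J. Dedecker, and M.-L. Taupin. Adaptive density deconvolution with dependent inputs. *Math. Methods Statist.*, 17(2):87–112, 2008.

C. Dion. New adaptive strategies for nonparametric estimation in linear mixed models. *J. Statist. Plann. Inference*, 150:30–48, 2014.

C. Duval and J. Kappus. An adaptive procedure for Fourier estimators: illustration to deconvolution and decompounding. arXiv:1802.05104, 2018.

D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3(1):100–118, 1975.

D. Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.

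C. Lacour and P. Massart. Minimal penalty for Goldenshluger-Lepski method. *Stochastic Process. Appl.*, 126(12):3774–3789, 2016.

M. Lerasle. Optimal model selection in density estimation. *Ann. Inst. H. Poincaré Probab. Statist.*, 48(3):884–908, 2012.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22(4):1679–1706, 1994.

A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In *Conference on Learning Theory*, 2017. arXiv:1510.03925.

C. Scricciolo. Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence. arXiv:2610.11760, 2026.

M. Talagrand. New concentration inequalities in product spaces. *Invent. Math.*, 126(3):505–563, 1996.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, pages 928–936, 2003.
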